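# Relative Expected Instantaneous Loss Bounds for an Unknown Bregman Divergence

Claude

*Autonomous unpublished manuscript*

Forster and Warmuth predict the next outcome of an i.i.d. sequence by averaging the past outcomes with $c$ copies of an initial mean, where $c$ is tuned to the loss function. We ask what it costs to predict before the loss function is known. The *price* of an algorithm is the largest ratio, over all Bregman divergences, of its worst-case relative expected instantaneous loss to the minimax value for that divergence. For every compact outcome space in $\mathbb R^m$ we give a geometric formula for the price of the averaging algorithm, up to absolute constants.

The best price is bounded independently of the number of trials, and it depends on the shape of the outcome space. It is $\Theta(1)$ for a Euclidean ball of any dimension. With more than $m$ trials it is $\Theta(\sqrt{\ln m})$ for the cube, $\Theta(\sqrt m)$ for the cross-polytope, and $\Theta(\sqrt{m\ln m})$ for the simplex, which is the worst case. For a finite alphabet the optimal order is attained by adding about $\sqrt{(\ln m)/m}$ to every count, whereas the Laplace and Krichevsky–Trofimov rules have price $\Theta(m)$.

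*Contents.* 0. Introduction. 1. Notation and preliminaries. 2. The Jensen gap. 3. The underestimation factor. 4. Particular outcome spaces. 5. Arbitrary outcome spaces. 6. Lower bounds. 7. Conclusion. Appendix: Proof of Theorem 2.1.

## 0. INTRODUCTION

A learner receives outcomes $y_1,\dots,y_{T-1}$, drawn independently from an unknown distribution on a compact set $\mathcal Y\subset\mathbb R^m$, and must predict the outcome of trial $T$. Its *relative expected instantaneous loss* is its expected loss in that trial minus the expected loss of the best constant prediction.

Forster and Warmuth [6] bound this quantity for the square loss, for the log loss on bits, and for Bregman divergences of bounded curvature. All three of their algorithms predict with

$$\hat y=\frac{c\,y_0+\sum_{t=1}^{T-1}y_t}{c+T-1},\tag{1}$$

where $y_0$ is an initial mean. The multiplicity $c$ changes with the loss: it is $\sqrt{T-1}$, $2$, and $0$, respectively.

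We ask whether this tuning is needed. Say that an algorithm has *price* at most $\rho$ if, for every Bregman divergence, its worst-case relative loss is at most $\rho$ times that of the best algorithm designed for this divergence. The divergences may be unbounded and may have unbounded curvature. Thus an algorithm of finite price must match many different rates in $T$ at once.

Our main theorem says that the price of (1) is, up to absolute constants, the sum of two terms. The first is $c$. The second measures by what factor $\hat y$ can underestimate the mean of an affine function that is non-negative on $\mathcal Y$. Balancing the two terms gives the upper bounds in Fig. 1. The matching lower bounds hold for all algorithms, including randomized ones.

| Convex hull of $\mathcal Y\subset\mathbb R^m$ | Best price |
|---|---|
| Euclidean ball | $\Theta(1)$ |
| Cube | $\Theta(\sqrt{\ln m})$ |
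| $d\times d$ density matrices | $\Theta(\sqrt{d\ln d})$ |
| Cross-polytope | $\Theta(\sqrt m)$ |
| Simplex | $\Theta(\sqrt{m\ln m})$ |
| Arbitrary | $O(\sqrt{m\ln m})$ |

**FIG. 1.** Prices for $T>m\ge4$. Each upper bound is attained by (1) with $c$ equal to the expression shown.

On the unit ball the choice $y_0=0$, $c=1$ is therefore minimax up to an absolute constant for every divergence, dimension and sample size $T-1\ge4$. This is the algorithm that Azoury and Warmuth [2] use for the square loss. The choice $c=\sqrt{T-1}$ is exactly minimax for the square loss [6], but its price is $\Theta(\sqrt T)$.

The closest earlier work concerns the total loss of on-line algorithms over a finite alphabet. Kleinberg *et al.* [10] introduced U-calibration, in which one forecaster must do well for all bounded proper losses, and Luo *et al.* [11] found the optimal common bound. Frongillo *et al.* [7] asked whether one on-line algorithm can attain the optimal rate of each proper loss. They and Dewasurendra [5] obtained logarithmic bounds for smooth losses together with bounds of order about $\sqrt T$ for bounded losses. The recent paper [14] uses Laplace smoothing to obtain an on-line algorithm that is nearly optimal for every proper loss. For two symbols it is within a factor $O(\ln T)$.

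Those results hold for arbitrary sequences, while ours concern the last trial of an i.i.d. sequence. In this setting we show that no factor depending on $T$ is needed. We also find the exact order of the dependence on the alphabet, show that Laplace smoothing does not attain it, and treat outcome spaces of any shape. To our knowledge the role of the shape has not been considered before.

Section 1 fixes the notation. Section 2 bounds the minimax value from below by a Jensen gap, and Section 3 bounds the loss of (1) from above by a multiple of the same gap. Sections 4 and 5 evaluate this multiple. The lower bounds are in Section 6, and Section 7 lists open questions.

## 1. NOTATION AND PRELIMINARIES

The letter $C$ denotes positive absolute constants, and $a\asymp b$ means $a/C\le b\le Ca$. We write $N=T-1$ and assume $N\ge4$. The convex hull $K$ of $\mathcal Y$ is assumed to have a non-empty interior $K^\circ$; otherwise we work in its affine hull. The outcomes have distribution $\mathcal D$ and mean $\mu$, and $\bar y_k$ is the average of the first $k$ of them. The transpose of $x$ is $x'$.

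A *generator* is a continuous convex function $F:K\to\mathbb R$ that is differentiable on $K^\circ$, with gradient $f$. Predictions and comparators are points $x\in K^\circ$. The loss on outcome $y$ is the Bregman divergence

$$\Delta_F(y,x)=F(y)-F(x)-(y-x)\cdot f(x)\ge0 .$$

An algorithm $Q$ is a possibly randomized map from $\mathcal Y^N$ to $K^\circ$. We also write $Q$ for its prediction.

As in [6, Theorem 5.1], the relative expected instantaneous loss of $Q$ is $\mathrm E\,\Delta_F(\mu,Q)$. Indeed, $\mathrm E\,\Delta_F(y,x)=\mathrm EF(y)-F(\mu)+\Delta_F(\mu,x)$. The last term has infimum zero, since it is at most $F(\mu)-2F(x)+F(2x-\mu)$ as $x$ approaches $\mu$ along a segment. Put

$$R(Q,F)=\sup_{\mathcal D}\mathrm E\,\Delta_F(\mu,Q),\qquad R_N^*(F)=\inf_QR(Q,F).$$

The *price* $\rho(Q)$ is the smallest $\rho\ge1$ such that $R(Q,F)\le\rho R_N^*(F)$ for all generators $F$. It is infinite if there is no such $\rho$.

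For the algorithm (1) we always assume $y_0\in K^\circ$ and $1\le c\le N$. We write

$$\gamma=\frac{c}{c+N}\le\frac12,\qquad \hat y_k=\gamma y_0+(1-\gamma)\bar y_k ,$$

so that $\hat y=\hat y_N$. These points lie in a compact subset of $K^\circ$, on which $f$ is bounded.

## 2. THE JENSEN GAP

We compare algorithms with the minimax value through the quantity

$$J_k=J_k(F)=\sup\bigl(\mathrm EF(\bar y_k)-F(\mu)\bigr),$$

where the supremum is over all distributions on $K$. The difference inside the supremum is the comparison term minus the expected sample error of the best comparator. It is exactly what the first leave-one-out inequality of [6, Theorem 3.1] discards.

**THEOREM 2.1.** *For every generator $F$,*

(a) *$J_k\le16\,(M/k)\,J_M$ whenever $1\le k\le M$;*

(b) *$J_N\le C\,R_N^*(F)$.*

The proof is in the Appendix. It uses the fact that each round of resampling with replacement increases the expectation of $F$ at the mean of $M$ points by at most $J_M$.

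Abernethy *et al.* [1] express on-line regret as a Jensen gap. A form of (b) with a loss in the rate is due to Shalev-Shwartz *et al.* [15], and we borrow their device of running the learner on part of a larger sample. Repeated resampling is the classical iteration of the Bernstein operator (see Karlin and Ziegler [9]).

## 3. THE UNDERESTIMATION FACTOR

Let $\mathcal L$ be the set of non-zero affine functions that are non-negative on $K$. For $x\in K^\circ$ define the *underestimation factor*

$$\kappa(\mu,x)=\sup_{\ell\in\mathcal L}\frac{\ell(\mu)}{\ell(x)}\in[1,\infty).$$

Its logarithm is known in convex geometry as the Funk distance. For probability vectors, $\kappa(\mu,x)=\max_j\mu_j/x_j$. The property we need is

$$x+\frac{y-\mu}{\kappa(\mu,x)}\in K\qquad\text{for all }y\in K.\tag{2}$$

It holds because every $\ell\in\mathcal L$ is non-negative at this point. For fixed $y_0$ and $\gamma$ let

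$$B_k=\sup_{\mathcal D}\ \sup_{s>0}\ s\,\Pr\bigl(\kappa(\mu,\hat y_k)>s\bigr).$$

This quantity does not involve any loss function. By Markov's inequality, $B_k\le\sup_{\mathcal D}\mathrm E\,\kappa(\mu,\hat y_k)$.

**LEMMA 3.1.** *If $N/7\le k\le N$, then $B_k\le168\,B_N$.*

*Proof.* Fix $\mathcal D$ and $s$. Let $E$ be the event that some $\ell\in\mathcal L$ has $\ell(\mu)>s\,\ell(\hat y_k)$. Let $E_t$ be the event that some such $\ell$ also has $\ell(y_t)\le2\ell(\bar y_k)$. On $E$ at least half of $E_1,\dots,E_k$ occur, so by symmetry $\Pr(E_1)\ge\Pr(E)/2$.

Given $y_1$, let $\mathcal D^*=\frac1{14}\mathcal D+\frac{13}{14}\delta_{y_1}$, with mean $\mu^*$. Up to order, a sample of size $N$ from $\mathcal D^*$ consists of $y_2,\dots,y_{X+1}$ and $N-X$ copies of $y_1$, where $X$ is an independent binomial variable with parameters $N$ and $\frac1{14}$. Let $\hat y^*$ be the prediction (1) on this sample.

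By Markov's inequality, $\Pr(X<k)\ge\frac12$. On $E_1\cap\{X<k\}$ the function $\ell$ satisfies $\ell(\hat y^*)\le3\ell(\hat y_k)$ and $\ell(\mu^*)\ge\ell(\mu)/14$. Applying the definition of $B_N$ for each value of $y_1$ gives

$$\tfrac14\Pr(E)\le\Pr\bigl(\kappa(\mu^*,\hat y^*)>s/42\bigr)\le42B_N/s.\qquad\blacksquare$$

**THEOREM 3.1.** *Let $Q$ be the algorithm* (1). *For every generator $F$,*

$$R(Q,F)\le C\,(c+B_N)\,J_N(F).$$

*Consequently $\rho(Q)\le C(c+B_N)$.*

*Proof.* Write $\bar y=\bar y_N$. Then $\hat y-\mu=\gamma(y_0-\bar y)+(\bar y-\mu)$, and by convexity

$$f(\hat y)\cdot\gamma(y_0-\bar y)\le F\bigl(2\gamma y_0+(1-2\gamma)\bar y\bigr)-F(\hat y).$$

Let $g(u)=F(uy_0+(1-u)\mu)$. Jensen's inequality gives $\mathrm EF(\hat y)\ge g(\gamma)$. The point $2\gamma y_0+(1-2\gamma)\bar y$ is an average of $N$ i.i.d. points of $K$. Hence

$$\mathrm E\,\Delta_F(\mu,\hat y)\le\bigl(g(0)-2g(\gamma)+g(2\gamma)\bigr)+J_N+\mathrm E\bigl(f(\hat y)\cdot(\bar y-\mu)\bigr).\tag{3}$$

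*The first term of* (3). Let $h\ge0$ be $g$ minus its tangent at $\gamma$. The term equals $h(0)+h(2\gamma)$. Put $k=\lfloor1/(2\gamma)\rfloor$, so that $1\le k\le N$ and $\frac14\le k\gamma\le\frac12$.

Draw $k$ points that equal $y_0$ with probability $\gamma$ and $\mu$ otherwise. The fraction of draws of the first kind is $0$ with probability at least $\frac12$. It is at least $1/k\ge2\gamma$ with probability at least $1-e^{-1/4}>\frac15$. Since $h$ is non-decreasing on $[\gamma,1]$, Theorem 2.1(a) gives

$$h(0)+h(2\gamma)\le5J_k\le320\,N\gamma\,J_N\le320\,c\,J_N .$$

*The last term of* (3). Split the sample into four blocks of nearly equal sizes $k_1,\dots,k_4$. Then $w_j=k_j/N\ge\frac17$, and $J_{k_j}\le\bar J:=112J_N$. Let $a_j$ be the average of block $j$, and put

$$x_j=\gamma y_0+(1-\gamma)a_j,\qquad\kappa_j=\kappa(\mu,x_j),\qquad G_j=\Delta_F(x_j,\mathrm E\hat y).$$

The pairs $(\kappa_j,G_j)$ are independent, and $\mathrm EG_j\le\bar J$. Because $\hat y=\sum_jw_jx_j$,

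$$\sum_jw_j\Delta_F(x_j,\hat y)=\sum_jw_jG_j-\Delta_F(\hat y,\mathrm E\hat y)\le\sum_jw_jG_j.\tag{4}$$

Let $i\in\{1,2,3\}$ be the first index at which $\kappa_i$ is smallest, and set

$$z=x_i+(a_4-\mu)/\kappa_i .$$

Given the first three blocks, (2) shows that $z$ is an average of $k_4$ i.i.d. points of $K$ with mean $x_i$. So the conditional expectation of $F(z)-F(x_i)$ is at most $\bar J$. Moreover, by (4),

$$\begin{aligned}f(\hat y)\cdot(a_4-\mu)&=\kappa_i\bigl(F(z)-F(x_i)-\Delta_F(z,\hat y)+\Delta_F(x_i,\hat y)\bigr)\\&\le\kappa_i\bigl(F(z)-F(x_i)\bigr)+7\sum_jw_j\,\kappa_iG_j .\end{aligned}\tag{5}$$

For each $j$ choose two distinct indices $p,q\in\{1,2,3\}\setminus\{j\}$. Then $\kappa_i\le\min(\kappa_p,\kappa_q)$, and this minimum is independent of $G_j$. With $B=168B_N$, Lemma 3.1 gives

$$\mathrm E\min(\kappa_p,\kappa_q)\le\int_0^\infty\min(1,B^2/s^2)\,ds=2B.$$

Thus $\mathrm E\kappa_i\le2B$ and $\mathrm E(\kappa_iG_j)\le2B\bar J$, and the expectation of (5) is at most $16B\bar J$. Since $\hat y$ is symmetric in the outcomes, the expectation of the left side of (5) is the last term of (3).

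This proves the first claim. The second follows from Theorem 2.1(b). $\blacksquare$

## 4. PARTICULAR OUTCOME SPACES

It remains to bound $\kappa$. As in Mendelson's work on regression [13], only lower estimates of sample averages are needed. If $A,W\ge0$ and

$$N\ell(\mu)\le A\sum_{t=1}^N\ell(y_t)+W\ell(y_0)\qquad\text{for all }\ell\in\mathcal L,\tag{6}$$

then $N+c\le2N$ gives $\kappa(\mu,\hat y)\le2(A+W/c)$.

### 4.1. The Euclidean Ball

**THEOREM 4.1.** *Let $K$ be the Euclidean unit ball and let $y_0=0$. Then $B_N\le14$. In particular, the price of* (1) *with $c=1$ is at most an absolute constant.*

*Proof.* Every $\ell\in\mathcal L$ is a positive multiple of some $x\mapsto1-u\cdot x$ with $\|u\|\le1$. So (6) holds with $A=2$ and $W=N(\|2\bar y-\mu\|-1)_+$.

Let $\xi_t=(1-\mu\cdot y_t)/4\in[0,\frac12]$ and $X=\sum_t(\frac34\mathrm E\xi_t-\xi_t)$. Expanding the square gives

$$N\bigl(\|2\bar y-\mu\|^2-1\bigr)=16X+4N\|\bar y-\mu\|^2 .$$

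Hence $W\le8X_++2N\|\bar y-\mu\|^2$. Since $e^{-u}\le1-\frac34u$ on $[0,\frac12]$, we have $\mathrm Ee^X\le1$, and therefore $\mathrm EX_+\le1/e$. Thus $\mathrm EW\le8/e+2<5$, and $\mathrm E\kappa(\mu,\hat y)\le4+10/c$. $\blacksquare$

### 4.2. Polytopes and Density Matrices

We use the following inequality of Tropp [17, Lemma 3.4]. For independent bounded random symmetric matrices $X_t$,

$$\mathrm E\operatorname{tr}\exp\Bigl(\sum_tX_t\Bigr)\le\operatorname{tr}\exp\Bigl(\sum_t\ln\mathrm Ee^{X_t}\Bigr).$$

The next lemma is a standard consequence.

**LEMMA 4.1.** *Let $P_1,\dots,P_k$ be i.i.d. symmetric $r\times r$ matrices with $0\preceq P_t\preceq I$. Let $\Lambda\ge0$ be the smallest number with $k\,\mathrm EP_1\preceq2\sum_tP_t+\Lambda I$. Then $\mathrm E\Lambda\le2\ln(r+1)$.*

*Proof.* From $e^{-u}\le1-u/2$ on $[0,1]$ and $\ln u\le u-1$ we get $\ln\mathrm Ee^{-P_t}\preceq-\frac12\mathrm EP_1$. Apply Tropp's inequality to the matrices $-P_t$ and the constant matrix $\frac k2\mathrm EP_1$. It gives $\mathrm E\operatorname{tr}\exp(\frac k2\mathrm EP_1-\sum_tP_t)\le r$. Hence $\mathrm Ee^{\Lambda/2}\le r+1$, and Jensen's inequality finishes the proof. $\blacksquare$

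**THEOREM 4.2.** *Suppose that $K=\{x:P(x)\succeq0\}$ for an affine map $P$ into the symmetric $r\times r$ matrices, that $P\preceq I$ on $K$, and that $P(y_0)\succeq I/a$ for some $a>0$. Then* (1) *has price at most*

$$C\Bigl(c+\frac{a\ln(r+1)}c\Bigr).$$

*Proof.* Apply Lemma 4.1 to $P_t=P(y_t)$. It gives

$$NP(\mu)\preceq2\sum_tP(y_t)+a\Lambda P(y_0),$$

so $P(\mu)\preceq sP(\hat y)$ for $s=4+2a\Lambda/c$. This means that $(s\hat y-\mu)/(s-1)\in K$, and so $\kappa(\mu,\hat y)\le s$. Take expectations and use Theorem 3.1. $\blacksquare$

For a polytope we take $P$ diagonal, with one entry for each facet. The density matrices are the real positive semi-definite $d\times d$ matrices of trace one, so there $m=d(d+1)/2-1$. Figure 2 lists the parameters when $y_0$ is the center. They give the corresponding upper bounds of Fig. 1.

| $K$ | $P(x)$ | $a$ | $r$ |
|---|---|---|---|
| Cube $[0,1]^m$ | entries $x_j$ and $1-x_j$ | $2$ | $2m$ |
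| Density matrices | $x$ | $d$ | $d$ |
| Cross-polytope $\operatorname{conv}\{\pm e_j\}$ | entries $(1-\sigma\cdot x)/2$, $\sigma\in\{\pm1\}^m$ | $2$ | $2^m$ |
| Simplex | barycentric coordinates | $m+1$ | $m+1$ |

**FIG. 2.** Parameters for Theorem 4.2.

## 5. ARBITRARY OUTCOME SPACES

### 5.1. The Choice of the Initial Mean

For $y\in K$ let $\tilde y=(y,1)\in\mathbb R^{m+1}$. Put $n=2m+1$. Choose $v_1,\dots,v_n\in K$, with repetitions allowed, to maximize the determinant of $V=\sum_i\tilde v_i\tilde v_i'$. Then $V$ is invertible and

$$\tilde y'V^{-1}\tilde y\le1\qquad\text{for all }y\in K.\tag{7}$$

To see this, adjoin $y$ to the $v_i$. This multiplies the determinant by $1+\tilde y'V^{-1}\tilde y$. The leverages of the $2m+2$ vectors sum to $m+1$, so one of them can be removed while keeping at least half of the determinant. Maximality gives (7).

Such a set is a volumetric spanner in the sense of Hazan and Karnin [8]. The exchange argument is that of Madan *et al.* [12] and Bhaskara *et al.* [3]. We take $y_0=\frac1n\sum_iv_i$, which lies in $K^\circ$. The term $m\ln m$ below is familiar from Talagrand's embedding theorem for subspaces of $L_1$ [16], although we do not use that theorem.

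**THEOREM 5.1.** *With this $y_0$ we have $B_N\le C\bigl(\sqrt m+m\ln(m+1)/c\bigr)$. Hence* (1) *has price at most*

$$C\Bigl(c+\frac{m\ln(m+1)}c\Bigr).$$

*Proof.* Let $k=\lfloor N/2\rfloor$, $\hat\Sigma=\sum_{t\le k}\tilde y_t\tilde y_t'$, and $\Sigma=\mathrm E\hat\Sigma$. By (7), Lemma 4.1 applies to the matrices $V^{-1/2}\tilde y_t\tilde y_t'V^{-1/2}$. It gives $\Sigma\preceq2\hat\Sigma+\Lambda V$ with $\mathrm E\Lambda\le2\ln(m+2)$. Put $L=\ln(2n)$ and

$$H=2\hat\Sigma+(\Lambda+L)V,\qquad w=H^{-1}\sum_{t=k+1}^{2k}(\tilde\mu-\tilde y_t),\qquad U=\max_i|\tilde v_i\cdot w| .$$

Condition on the first $k$ outcomes. This fixes $H$, and $H\succeq\Sigma$ and $H\succeq LV$. By (7), each $\tilde v_i\cdot w$ is a sum of independent centered terms of absolute value at most $2/L$. Its variance is at most $\tilde v_i'H^{-1}\Sigma H^{-1}\tilde v_i\le1/L$.

Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional expectation of $\exp(\pm\frac L2\tilde v_i\cdot w)$ is at most $e^{L/4}$. Summing over the $2n$ choices of index and sign gives

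$$\mathrm E(U\mid y_1,\dots,y_k)\le\frac2L\Bigl(\ln(2n)+\frac L4\Bigr)=\frac52.\tag{8}$$

Every $\ell\in\mathcal L$ is a linear function of $\tilde y$. Applying it to $Hw$ gives

$$k\ell(\mu)-\sum_{t=k+1}^{2k}\ell(y_t)=2\sum_{t\le k}(\tilde y_t\cdot w)\,\ell(y_t)+(\Lambda+L)\sum_i(\tilde v_i\cdot w)\,\ell(v_i).$$

By (7), $|\tilde y_t\cdot w|\le(w'Vw)^{1/2}\le\sqrt n\,U$. As $N\le3k$, inequality (6) holds with

$$A=3(1+2\sqrt n\,U),\qquad W=3n(\Lambda+L)U .$$

Now (8) gives $\mathrm EA\le C\sqrt m$ and $\mathrm EW\le Cm\ln(m+1)$, which bounds $B_N$. The bound on the price follows from Theorem 3.1 and $\sqrt m\le c+m/c$. $\blacksquare$

### 5.2. Divergences with Bounds of Order $1/T$

Corollary 5.1 of [6] gives a bound of order $1/T$ when the Hessian of $F$ is bounded, a condition that excludes the log loss. Our results give a necessary and sufficient condition. It is a relative of the saturation theorem for Bernstein polynomials [4, Chap. 10].

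**COROLLARY 5.1.** *Let the generator $F$ be twice continuously differentiable on $K^\circ$, and let*

$$\chi=\sup\ \mathrm E\bigl((y-\mu)'\,\nabla^2F(\mu)\,(y-\mu)\bigr),$$

*where the supremum is over distributions on $K$ with $\mu\in K^\circ$. Then $R_N^*(F)=O(1/N)$ if and only if $\chi<\infty$. The algorithm* (1) *satisfies $R(Q,F)\le C(c+B_N)\chi/N$.*

*Proof.* For $0<\delta<1$ the function $F_\delta(x)=F(\delta y_0+(1-\delta)x)$ has a uniformly continuous Hessian on $K$. Taylor's theorem therefore gives $\limsup_MMJ_M(F_\delta)\le\chi/2$. By Theorem 2.1(a), $J_N(F_\delta)\le8\chi/N$. Since $F_\delta\to F$ uniformly, also $J_N(F)\le8\chi/N$. The upper bounds now follow from Theorems 3.1 and 5.1.

Conversely, the central limit theorem and Fatou's lemma, applied to $N\Delta_F(\bar y_N,\mu)\ge0$, give $\liminf_NNJ_N\ge\chi/2$. Now use Theorem 2.1(b). $\blacksquare$

For the log loss on bits, $\chi=1$.

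## 6. LOWER BOUNDS

All our lower bounds come from two kinds of divergences. Smoothed thresholds punish an algorithm that underestimates a non-negative function. Log losses punish an algorithm that overestimates one.

**LEMMA 6.1.** *Let $Q$ be any algorithm of finite price $\rho$, and let $\mathcal D$ be any distribution on $\mathcal Y$.*

(a) *For all $s>0$ we have $s\Pr(\kappa(\mu,Q)>s)\le4\rho$.*

(b) *If $\ell\in\mathcal L$ and $\ell(\mu)=0$, then $\mathrm E\,\ell(Q)\le(\rho/N)\max_K\ell$.*

*Proof.* (a) We may assume that $\varepsilon=1/s\le\frac12$. Take $\ell_1,\dots,\ell_r\in\mathcal L$ with $\ell_j(\mu)=1$. For $\tau>0$ let $\delta=\tau\ln(r+1)$ and

$$F(x)=\tau\ln\Bigl(1+\sum_{j=1}^re^{(\varepsilon-\ell_j(x))/\tau}\Bigr).$$

On $K$ we have $0\le F\le\varepsilon+\delta$. If $x^*$ minimizes $F$ on $K$, then $\Delta_F(y,x^*)\le F(y)-F(x^*)$ for all $y\in K$. Constant predictions approaching $x^*$ thus show that $R_N^*(F)\le\varepsilon+\delta$.

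The tangent plane of $F$ at $x$ is the affine function

$$\sum_{j=1}^rq_j(\varepsilon-\ell_j)-\tau\sum_{j=0}^rq_j\ln q_j,$$

where $(q_0,\dots,q_r)$ is the probability vector with $q_j/q_0=e^{(\varepsilon-\ell_j(x))/\tau}$. If $\min_j\ell_j(x)\le\varepsilon$, then $q_0\le\frac12$, and so $\Delta_F(\mu,x)\ge\frac14-\delta$. Hence

$$\bigl(\tfrac14-\delta\bigr)\Pr\bigl(\min_j\ell_j(Q)\le\varepsilon\bigr)\le\rho\,(\varepsilon+\delta).$$

Let $\tau\to0$. Then let $r\to\infty$ along a dense sequence in $\{\ell\in\mathcal L:\ell(\mu)=1\}$.

(b) Scale $\ell$ so that $\ell(K)=[0,1]$, and let $F=\ell\ln\ell+(1-\ell)\ln(1-\ell)$. Then $\Delta_F(y,x)$ is the relative entropy between coins of bias $\ell(y)$ and $\ell(x)$.

By [6, Theorem 4.1], Laplace's rule on $N$ i.i.d. bits has expected relative entropy at most $1/(N+1)$. A learner can round each $\ell(y_t)$ to a random bit with that mean, apply Laplace's rule, and predict a point of $K^\circ$ at which $\ell$ takes the resulting value. So $R_N^*(F)\le1/N$. When $\ell(\mu)=0$ we have $\Delta_F(\mu,Q)=-\ln(1-\ell(Q))\ge\ell(Q)$, and the claim follows. $\blacksquare$

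**THEOREM 6.1.** *For every outcome space, every $y_0\in K^\circ$, and $1\le c\le N$, the algorithm* (1) *has price*

$$\rho(Q)\asymp c+B_N .$$

*Proof.* The upper bound is Theorem 3.1, and Lemma 6.1(a) gives $\rho\ge B_N/4$. Choose an affine $\ell$ with $\ell(K)=[0,1]$. Replacing it by $1-\ell$ if necessary, assume $\ell(y_0)\ge\frac12$. Let $\mathcal D$ be concentrated at a point of $\mathcal Y$ where $\ell$ vanishes. Then $\ell(\hat y)\ge\gamma/2\ge c/(4N)$, and Lemma 6.1(b) gives $\rho\ge c/4$. $\blacksquare$

**THEOREM 6.2.** *Let $N\ge m\ge4$. For the cube, the density matrices, the cross-polytope, and the simplex, every algorithm has price at least $1/C$ times the expression in Fig.* 1.

*Proof.* Let $Q$ have finite price $\rho$. All distributions below are supported on extreme points of $K$, and these belong to $\mathcal Y$.

*Cube, density matrices, and simplex.* In each case there are extreme points $u_0,\dots,u_r$ and functions $\ell_1,\dots,\ell_r\in\mathcal L$ such that

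$$\ell_j(u_i)=\delta_{ij},\qquad\sum_j\ell_j\le r/a\quad\text{on }K.$$

For the cube take the coordinates, with $r=m$ and $a=1$. For the simplex take all but one barycentric coordinate, with $r=a=m$. For density matrices take all but one diagonal entry, with $r=a=d-1$. We show that $\rho^2\ge a(\ln r)/C$. Since $\rho\ge1$, we may assume $r\ge256$.

Let $b=\lfloor\sqrt r\rfloor$ and $\beta=(\ln b)/(4N)$, so that $b\beta\le\frac14$. Choose a uniformly random set $S\subset\{1,\dots,r\}$ of size $b$. Let $\mathcal D_S$ give probability $\beta$ to each $u_j$ with $j\in S$, and the remaining probability to $u_0$. Let $Z$ be the set of $j\in\{1,\dots,r\}$ for which $u_j$ is absent from the sample.

Each $j\in S$ lies in $Z$ with probability $(1-\beta)^N\ge b^{-1/2}$, and these events are pairwise negatively correlated. Chebyshev's inequality gives

$$\Pr(S\cap Z=\emptyset)\le b^{-1/2}\le\tfrac14.\tag{9}$$

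Apply Lemma 6.1(b) to $\sum_{j\notin S}\ell_j$. It shows that the average of $\ell_j(Q)$ over $j\notin S$ has expectation at most

$$\frac{\rho r}{aN(r-b)}\le\frac{2\rho}{aN}.$$

Given the sample and the prediction, $S\cap Z$ is a uniformly random subset of $Z$ of known size. Its complement in $Z$ consists of all $j\notin S$. So when $S\cap Z$ is non-empty, the averages of $\ell_j(Q)$ over these two sets have the same conditional expectation.

By (9) and Markov's inequality, with probability at least $\frac12$ some $j\in S$ has $\ell_j(Q)<8\rho/(aN)$. Since $\ell_j(\mu)=\beta$, this implies $\kappa(\mu,Q)>a(\ln b)/(32\rho)$. Lemma 6.1(a), averaged over $S$, gives $\rho^2\ge a(\ln b)/256$.

*Cross-polytope.* Choose $\sigma\in\{\pm1\}^m$ uniformly subject to $\sigma_m=1$. Let $\mathcal D_\sigma$ give probability $1/(8N)$ to $\sigma_je_j$ for each $j<m$, and the remaining probability to $e_m$. The function $\ell_\sigma(x)=(1-\sigma\cdot x)/2$ vanishes at the mean, so $\mathrm E\,\ell_\sigma(Q)\le\rho/N$.

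Obtain $\sigma^*$ from $\sigma$ by reversing the signs of all coordinates $j<m$ that do not occur in the sample. Given the sample and the prediction, these signs are independent and uniform. Hence also $\mathrm E\,\ell_{\sigma^*}(Q)\le\rho/N$.

With probability at least $\frac34$, at least $(m-1)/2$ signs are reversed, and then $\ell_{\sigma^*}(\mu)\ge(m-1)/(16N)$. By Markov's inequality, $\kappa(\mu,Q)>(m-1)/(64\rho)$ with probability at least $\frac12$. Lemma 6.1(a) gives $\rho^2\ge(m-1)/512$. $\blacksquare$

**COROLLARY 6.1.** *Consider an alphabet of $m+1$ symbols, where $N\ge m\ge4$. For $1\le c\le N$, the rule that adds $c/(m+1)$ to every count has price*

$$\rho\asymp c+\frac{m\ln m}c .$$

*Proof.* Theorems 4.2 and 6.1 give the upper bound and $\rho\ge c/4$. For the remaining term we may assume $m\ge256$. Use $\mathcal D_S$ from the last proof. By (9), with probability at least $\frac34$ a symbol of probability $\beta$ is predicted with probability less than $c/(Nm)$. Lemma 6.1(a) then gives $\rho\ge m(\ln m)/(Cc)$. $\blacksquare$

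Laplace's rule has $c=m+1$, and the Krichevsky–Trofimov rule has $c=(m+1)/2$. For $N>m$ both therefore have price $\Theta(m)$.

## 7. CONCLUSION

One choice of the initial mean and its multiplicity serves all Bregman divergences, at a cost that does not grow with the number of trials. On a Euclidean ball the cost is an absolute constant. On a simplex it is of order $\sqrt{m\ln m}$, and no outcome space is worse.

Our constants are large, and we do not know the best price even for two symbols. We also do not know whether an algorithm of the form (1) has the best price, up to a constant, for *every* outcome space. For less symmetric spaces it may help to let the initial mean depend on the data. The $\ell_p$ balls with $p\notin\{1,2,\infty\}$ are natural next cases for Theorem 6.1.

## APPENDIX: PROOF OF THEOREM 2.1

### Weighted Samples

The supremum defining $J_k$ may be restricted to finitely supported distributions, because $F$ is uniformly continuous. It may be restricted further to those supported on $\mathcal Y$. Indeed, replacing each point by a random point of $\mathcal Y$ with the same mean can only increase $\mathrm EF(\bar y_k)$.

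Fix such a distribution. Its mean $\mu$ lies in the relative interior of the convex hull of its support. After subtracting an affine function from $F$, we may therefore assume that $F(\mu)=0$ and that $F\ge0$ on this hull. For weights $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$ define

$$\Psi(\alpha)=\mathrm EF\Bigl(\mu+\sum_{i=1}^M\alpha_i(y_i-\mu)\Bigr).$$

The function $\Psi$ is non-negative, symmetric and convex, and $\Psi(0)=0$. It is non-decreasing in each $\alpha_i$, because by Jensen's inequality it is smallest at $\alpha_i=0$. Let $\mathbf 1_k$ be the vector of $k$ ones followed by zeros. The Jensen gap of our distribution at sample size $k$ is $\Psi(\mathbf 1_k/k)$.

Call $y_1,\dots,y_M$ generation $0$. Form each later generation by drawing $M$ times with replacement from the preceding one. The mean of generation $r$ is $\sum_i\alpha_i^{(r)}y_i$, with random weights that are independent of the $y_i$. Conditioning on one generation at a time gives

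$$\mathrm E\Psi(\alpha^{(r)})\le(r+1)J_M.\tag{10}$$

### Proof of Part (a)

Trace the ancestors of generation $r$ backwards. A set of $u$ individuals has an expected number of distinct parents equal to

$$M\Bigl(1-\Bigl(1-\frac1M\Bigr)^u\Bigr)\le u-\frac1M\binom u2+\frac1{M^2}\binom u3\le u-\frac{(u-1)^2}{3M}.$$

Let $1+\eta_j$ be the expected number of ancestors after $j$ steps. Then $\eta_{j+1}\le\eta_j-\eta_j^2/(3M)$. While the $\eta_j$ are positive, $1/\eta_j$ thus grows by at least $1/(3M)$ in each step. Hence $\eta_r\le3M/r$.

Take $r=\lceil6M/k\rceil$. By Markov's inequality, with probability at least $\frac12$ the vector $\alpha^{(r)}$ has at most $k$ non-zero entries. These entries sum to one, so symmetry and convexity give $\Psi(\alpha^{(r)})\ge\Psi(\mathbf 1_k/k)$ in that case. By (10),

$$\Psi(\mathbf 1_k/k)\le2(r+1)J_M\le16\,(M/k)\,J_M .$$

Taking the supremum over the distribution proves (a).

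### Proof of Part (b)

Take $M=420N$. Draw $y_1,\dots,y_M$, and let the learner's unknown distribution be uniform on these points. Its mean is $\bar y_M$. The learner's sample uses a set $I$ of at most $N$ indices.

Given the sampled indices, the sample and the prediction $Q$, the conditional mean of $\bar y_M$ is $\nu=\mu+\frac1M\sum_{i\in I}(y_i-\mu)$. The conditional expectation of $\Delta_F(\bar y_M,Q)$ is that of $F(\bar y_M)-F(\nu)$, plus $\Delta_F(\nu,Q)\ge0$. Monotonicity and convexity of $\Psi$ now give

$$R_N^*(F)\ge\Psi(\mathbf 1_M/M)-\Psi(\mathbf 1_N/M)\ge\Psi(\mathbf 1_M/M)-\tfrac14\Psi(4\cdot\mathbf 1_N/M).\tag{11}$$

Let $X$ be the number of indices that are drawn at least four times in generation $1$. A given index is drawn exactly four times with probability

$$\binom M4M^{-4}\Bigl(1-\frac1M\Bigr)^{M-4}\ge\frac{1-6/M}{24e}>\frac1{70},$$

so $\mathrm EX\ge6N$. The events counted by $X$ are pairwise negatively correlated, because the count of one index is stochastically decreasing in the count of another. Thus $\operatorname{Var}X\le\mathrm EX$, and Chebyshev's inequality gives $\Pr(X\ge N)\ge\frac23$.

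When $X\ge N$ we have $\Psi(\alpha^{(1)})\ge\Psi(4\cdot\mathbf 1_N/M)$. So (10) gives $\Psi(4\cdot\mathbf 1_N/M)\le3J_M$. Substitute this into (11) and take the supremum over the distribution. The result is $R_N^*(F)\ge J_M/4$. By part (a),

$$J_N\le16\cdot420\,J_M\le26880\,R_N^*(F).\qquad\blacksquare$$
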